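\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Win}{\mathrm{Win}}

\title{One Hyperarc Makes Dynamic Controllability PSPACE-Hard\\[4pt]
\large A Limit on Extending Hyper Temporal Networks with Contingent Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyper Temporal Networks (HyTNs) extend Simple Temporal Networks with hyperarcs, which can tie an event to the first or the last event of a set. Simple Temporal Networks with Uncertainty (STNUs) extend them with contingent links, whose durations are chosen by the environment. Efficient algorithms exist for STNUs and for HyTNs with one kind of hyperarc, and Comin, Posenato and Rizzi proposed to study the combination of the two features. We show that the smallest such combination is already hard. Dynamic controllability is PSPACE-hard for an STNU with \emph{one} additional hyperarc with \emph{two} components, of either kind, even if all weights lie in $\{-1,0,1\}$ and all contingent links have bounds $[1,2]$. One exact AND join of two flows is enough, and so is one pair of tasks that may not overlap. The main step is a simulation theorem. Over bounded variables, any set of multi-head hyperarcs with $m$ heads in total can be enforced by $O(m)$ contingent links and standard arcs followed by a single two-head hyperarc, with a polynomial increase of the weights.
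\end{abstract}

\section{Introduction}\label{sect:intro}

A \emph{Simple Temporal Network} (STN)~\cite{DMP91} describes a plan by bounds on the distances between pairs of events. Two common features of plans and workflows lie outside this model.

The first is synchronization, as when an activity starts exactly at the end of the last of its predecessors. Comin, Posenato and Rizzi~\cite{CPR} introduced \emph{Hyper Temporal Networks} (HyTNs) to express it. A hyperarc is a disjunction of distance constraints that share their tail (a multi-head hyperarc) or their head (a multi-tail hyperarc). They proved that consistency is NP-complete when both kinds occur. When only one kind occurs, it is equivalent to solving a Mean Payoff Game, and can be decided in pseudo-polynomial time.

The second feature is uncertainty: the agent who starts a task often does not decide how long it takes. A \emph{Simple Temporal Network with Uncertainty} (STNU)~\cite{VF99,MMV01} represents such a task by a contingent link. The relevant property is then \emph{dynamic controllability}, the existence of a strategy that meets all constraints using only past observations. For STNUs it can be decided in cubic time~\cite{Morris14}.

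The workflows that motivate HyTNs have both features, and~\cite{CPR} closes by asking how far efficient checking extends to models with contingent constraints. Dynamic controllability is known to be PSPACE-hard when arbitrary disjunctions are allowed in unlimited number~\cite{BW19}. This leaves three natural hopes. Hyperarcs of one kind are far more structured than arbitrary disjunctions. A real workflow contains few of them. Its weights are also small, so a pseudo-polynomial algorithm would do.

\subsection{Contribution}

We prove that these three restrictions do not help, even together. Dynamic controllability is PSPACE-hard for an STNU with a single additional constraint
\[
 J=\min\{X,Y\},\qquad\text{or}\qquad J=\max\{X,Y\},\qquad\text{or}\qquad |X-Y|\ge K,
\]
even if all standard arcs have weights in $\{-1,0,1\}$, all contingent links have bounds $[1,2]$, and $K$ is written in unary (Theorem~\ref{thm:main}). Each of the first two constraints uses one hyperarc with two components. Deleting one of the components leaves an STNU, so the number and the size of the hyperarcs cannot be lowered unless $\mathrm P=\mathrm{PSPACE}$.

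The main tool is Theorem~\ref{thm:one}, which trades hyperarcs for contingent links. It replaces any set of multi-head hyperarcs over bounded variables by a single two-head hyperarc, at linear cost in size. The linear size also gives an exponential lower bound under the Exponential Time Hypothesis (Corollary~\ref{cor:eth}).

\paragraph{Organization}
Section~\ref{sect:examples} shows by example why one hyperarc is more than one binary choice. Section~\ref{sect:background} recalls HyTNs. Section~\ref{sect:model} adds contingent links and states the main theorem. Section~\ref{sect:games} introduces the games in which the constructions are carried out, and Section~\ref{sect:reductions} contains the reductions. Related work is discussed in Section~\ref{sect:related}, and open questions in Section~\ref{sect:conclusions}.

\section{Motivating Examples}\label{sect:examples}

Consider two parallel flows starting at time $0$. The first performs a task whose end $C\in[1,5]$ is chosen by the environment, and reaches an AND join at time $X=C+1$. The second reaches the join at time $Y=4$. The join must fire at $J=\max\{X,Y\}$. As in~\cite{CPR}, this is expressed by the standard arcs $J\ge X$ and $J\ge Y$ and the multi-tail hyperarc ``$J\le X$ or $J\le Y$''.

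If $C$ were under our control, two STN checks, one for each component, would decide consistency. Under uncertainty this method is wrong. The component $J\le X$ cannot be met when $C=1$, and $J\le Y$ cannot be met when $C=5$. Yet the workflow is executed correctly by waiting for both flows. The satisfied component has to depend on the observed durations.

The durations can also change the \emph{meaning} of a hyperarc. Let $t_1,t_2,x,y\in[0,1]$ be fixed, let the environment choose $c\in[t_2,t_2+3]$, and require
\[
 \min\{t_1+1,\;c\}\ \ge\ \min\bigl\{x+1,\;\max\{y,\,c-1\}\bigr\}.
\]
The minimum on the left and the maximum on the right can be expressed by standard arcs and auxiliary variables, so this is one hyperarc. For $c=t_2$ it says $t_2\ge y$, and for $c=t_2+3$ it says $t_1\ge x$. Whoever fixes $t_1,t_2,x,y$ before seeing $c$ has to satisfy both conditions. This merges two constraints into one, but the numbers of their heads add up. The less evident step in our proof is that contingent links can also \emph{remove} a head.

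\section{Background and Notation}\label{sect:background}

A HyTN is a pair $(V,\A)$, where $V$ is a finite set of timepoints and $\A$ is a finite set of hyperarcs. A \emph{scheduling} is a map $\psi:V\to\R$. A \emph{multi-head} hyperarc has a tail $t$, a nonempty set $H\subseteq V\setminus\{t\}$ of heads, and a weight $w(h)$ for each head. A \emph{multi-tail} hyperarc has a head $h$, a nonempty set $T\subseteq V\setminus\{h\}$ of tails, and a weight $w(t)$ for each tail. They require, respectively,
\[
 \psi(t)\ge\min_{h\in H}\{\psi(h)-w(h)\}
 \qquad\text{and}\qquad
 \psi(h)\le\max_{t\in T}\{\psi(t)+w(t)\}.
\]
All weights in this paper are integers. A hyperarc with one head and one tail is a \emph{standard arc}; any other hyperarc is \emph{proper}. We write constraints as inequalities between timepoints, and an equality $X=Y+w$ stands for two standard arcs. A scheduling is \emph{feasible} if it satisfies all hyperarcs, and a HyTN is \emph{consistent} if it has a feasible scheduling.

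\begin{theorem}[\cite{CPR}]\label{thm:cpr}
Consistency of a HyTN $(V,\A)$ with only multi-head hyperarcs can be decided in time $O((|V|+|\A|)\,mW)$, where $m$ is the total number of heads and tails and $W\ge1$ bounds the absolute values of the weights.
\end{theorem}

Our hardness proof starts from the PSPACE-complete problem of deciding a quantified Boolean formula $Q_1x_1\cdots Q_nx_n\,\varphi$ with $\varphi$ in 3-CNF~\cite{SM73}. We also use the fact that the Exponential Time Hypothesis (ETH) excludes an algorithm running in time $2^{o(n+m)}$ for 3-SAT with $n$ variables and $m$ clauses~\cite{IPZ01}.

\section{Contingent Links and Dynamic Controllability}\label{sect:model}

We use the usual semantics of STNUs~\cite{MMV01,Hunsberger09} and allow hyperarcs among the constraints.

\begin{definition}[HyTN with Uncertainty]
A \emph{HyTNU} is a HyTN together with a set of \emph{contingent links} $(A,l,u,C)$, where $A,C\in V$ and $0<l<u$ are integers. The ends $C$ of different links are different and are called \emph{contingent} timepoints. The other timepoints are \emph{executable}, and the start $A$ of every link is executable. An STNU is a HyTNU without proper hyperarcs.
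\end{definition}

A \emph{situation} $\omega$ assigns a duration $\omega_C\in[l,u]$ to every link $(A,l,u,C)$. A \emph{strategy} $\sigma$ maps every situation $\omega$ to a scheduling $\sigma_\omega$ with $\sigma_\omega(C)=\sigma_\omega(A)+\omega_C$ for all links. It is \emph{viable} if every $\sigma_\omega$ is feasible. The \emph{history} of $\sigma_\omega$ at time $\tau$ is the set of links that end strictly before $\tau$, together with their durations.

\begin{definition}[Dynamic Controllability]
A strategy $\sigma$ is \emph{dynamic} if the following holds for all situations $\omega,\omega'$ and every executable $X$: if $\sigma_\omega(X)=\tau$, and $\sigma_\omega$ and $\sigma_{\omega'}$ have the same history at time $\tau$, then $\sigma_{\omega'}(X)=\tau$. A network is \emph{dynamically controllable} if it has a viable dynamic strategy.
\end{definition}

The definition applies unchanged to constraints other than hyperarcs. We can now state the main result, which is proved in Section~\ref{sect:reductions}.

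\begin{theorem}\label{thm:main}
For each of the following three forms, dynamic controllability is PSPACE-hard for networks that consist of an STNU and one further constraint of that form on executable timepoints:
\begin{enumerate}
\item[(a)] $J=\min\{X,Y\}$;
\item[(b)] $J=\max\{X,Y\}$;
\item[(c)] $|X-Y|\ge K$, where $K$ is a positive integer given in unary.
\end{enumerate}
This holds even if all standard arcs have weights in $\{-1,0,1\}$, all contingent links have bounds $[1,2]$, and the constraints force the links to take place one after another in a fixed order.
\end{theorem}

Form (a) consists of two standard arcs and one hyperarc with two heads and zero weights. It is the structured discriminator of~\cite{CPR} for two flows. Form (b) is its multi-tail counterpart, the AND join. Form (c) says that two tasks of duration $K$, starting at $X$ and $Y$, do not overlap.

\begin{remark}
For consistency, the two kinds of hyperarc are exchanged by reversing time~\cite{CPR}. This is not possible here, because a strategy sees the past and not the future. We shall instead keep the order of the events and reflect each event within its own time window.
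\end{remark}

\section{Delay Games}\label{sect:games}

It is convenient to separate the order in which values are chosen from the values themselves. In the following game, a variable stands for the deviation of an event from its nominal time.

\begin{definition}[Delay Game]
A \emph{delay game} has a sequence of real variables $v_0,\dots,v_N$ and a set of multi-head hyperarcs over them, standard arcs included. The variable $v_0$ is the \emph{origin} and has value $0$. Every other variable is \emph{free} or \emph{contingent}. A contingent variable $v_i$ comes immediately after a free variable and has a positive integer \emph{width} $L_i$.

The variables receive their values in order, in view of both players. \emph{Controller} chooses the value of each free variable. For a contingent variable $v_i$, \emph{Nature} chooses a \emph{delay} $\delta\in[0,L_i]$, and $v_i=v_{i-1}+\delta$. Controller wins a play if all hyperarcs are satisfied at its end, and wins the game if he has a strategy that wins every play.
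\end{definition}

A variable $v$ is \emph{confined} to $[-R,R]$ if the game contains the standard arcs $-R'\le v-v_0\le R'$ for some $R'\le R$. The \emph{constants} of a game are its widths and the absolute values of its weights.

\begin{lemma}\label{lem:extreme}
From any position of a delay game, Controller wins if and only if he wins when Nature is restricted to the delays $0$ and $L_i$.
\end{lemma}
\begin{proof}
In this proof $v_0$ may take any value. Let $\Win_i\subseteq\R^{i+1}$ be the set of assignments to $v_0,\dots,v_i$ from which Controller wins. We claim that $\Win_i$ is closed under coordinatewise minimum and under adding the same real number to all coordinates.

The solution set of a multi-head hyperarc has both properties. For the minimum of two solutions, take the solution with the smaller value at the tail and use a head that works for it. Hence $\Win_N$ has both properties. If $v_i$ is free, then $\Win_{i-1}$ is a projection of $\Win_i$. If $v_i$ is contingent, then $\Win_{i-1}$ is the intersection, over $\delta\in[0,L_i]$, of the preimages of $\Win_i$ under the maps $\mathbf p\mapsto(\mathbf p,\,p_{i-1}+\delta)$. These maps commute with both operations. The claim follows by backward induction.

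Now suppose that $(\mathbf p,p_{i-1})$ and $(\mathbf p,p_{i-1}+L_i)$ lie in $\Win_i$, and let $\delta\in[0,L_i]$. Add $\delta$ to all coordinates of the first vector and take the minimum with the second. The result is $(\mathbf p,p_{i-1}+\delta)$, which therefore lies in $\Win_i$. So the intersection defining $\Win_{i-1}$ may be taken over $\delta\in\{0,L_i\}$ only. By backward induction the two games have the same winning positions.
\end{proof}

\begin{definition}[Simulation]
A \emph{block} is a sequence of new variables, placed after all existing ones, together with new constraints over old and new variables. It \emph{simulates} a set $\A$ of proper hyperarcs if, for every assignment to the old variables that respects their confinements, $\A$ is satisfied exactly when Controller can force the constraints of the block to be satisfied.
\end{definition}

Deleting $\A$ and appending a block that simulates it does not change the winner. Indeed, once the old variables have been assigned, Controller can win the new game exactly when he has won the old one. For the same reason simulations compose: hyperarcs of a block may in turn be replaced by a further block.

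\section{The Reductions}\label{sect:reductions}

We first show that one proper hyperarc is enough in a delay game with confined variables. We then encode quantified Boolean formulas as delay games, and delay games as networks.

\subsection{From many hyperarcs to one}

\begin{theorem}\label{thm:one}
Let $R$ be a positive integer. Let $\A$ be a nonempty set of proper multi-head hyperarcs with $m$ heads in total and weights in $[-R,R]$, over variables confined to $[-R,R]$. One can construct in polynomial time a block that simulates $\A$ and has
\begin{enumerate}
\item $O(m)$ variables, all confined, and $O(m)$ standard arcs;
\item exactly one proper hyperarc, with two heads and zero weights;
\item constants at most $2R\,(2m)^{15}$.
\end{enumerate}
\end{theorem}

The proof uses three blocks. The first merges two hyperarcs into one with four heads. The second splits a hyperarc into two that have one head fewer, and that share their tail and all heads but one. The third fuses such a pair into one hyperarc without adding heads.

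The following conventions hold in all three lemmas. The variables of the hyperarcs to be simulated are confined to $[-R,R]$, and $M=2R$, so that \emph{any two of them differ by at most $M$}. Every new variable is confined to $[-7R,7R]$ by two standard arcs, which we do not list. New variables are given in the order of play, and are free unless a width is stated. All constants of each block are at most $7R$.

\begin{lemma}[Merging]\label{lem:merge}
The two hyperarcs $t_1\ge\min\{x_1,x_2\}$ and $t_2\ge\min\{y_1,y_2\}$ are simulated by a block of constant size whose only proper hyperarc has four heads and zero weights.
\end{lemma}
\begin{proof}
The new variables are $a$, then $c$ of width $3M$, then $t',h_1,h_2,h_3,h_4$. The standard arcs are
\[
 a=t_2,\qquad t'\le t_1+M,\qquad t'\le c,
\]
\[
 h_i\ge x_i+M,\qquad h_{i+2}\ge y_i,\qquad h_{i+2}\ge c-M\qquad(i=1,2),
\]
and the hyperarc is $t'\ge\min\{h_1,h_2,h_3,h_4\}$.

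Controller can do no better than to make $t'$ as large, and each $h_i$ as small, as the listed arcs allow. All new values then lie in $[-R,7R]$. Put $x=\min\{x_1,x_2\}$ and $y=\min\{y_1,y_2\}$. The hyperarc becomes
\[
 \min\{t_1+M,\;c\}\ \ge\ \min\bigl\{x+M,\;\max\{y,\,c-M\}\bigr\}.
\]
For $c=t_2$ the two sides are $t_2$ and $y$. For $c=t_2+3M$ they are $t_1+M$ and $x+M$. By Lemma~\ref{lem:extreme}, Controller wins the block exactly when $t_2\ge y$ and $t_1\ge x$.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $d\ge1$. The hyperarc $t\ge\min\{x,y,z_1,\dots,z_d\}$ is simulated by a block of size $O(d)$ whose only proper hyperarcs are
\begin{align}
 t'&\ge\min\{p,\;b_1,\dots,b_d\},\label{eq:s1}\\
 t'&\ge\min\{x,\;b_1-M,\dots,b_d-M\},\label{eq:s2}
\end{align}
where $t',p,b_1,\dots,b_d$ are new variables.
\end{lemma}
\begin{proof}
The new variables are $a$, then $c$ of width $3M$, then $t',p,b_1,\dots,b_d$. The standard arcs are
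\[
 t'\le t,\qquad t'\le c,\qquad p\ge y-M,\qquad b_j\ge z_j-M,\qquad b_j\ge c-M\qquad(1\le j\le d).
\]
Put $z=\min_j z_j$ and $b=\min_j b_j$.

Suppose that Controller wins the block, and let $a$ be his first move. In the play with delay $0$, constraint~\eqref{eq:s1} gives
\[
 a=c\ge t'\ge\min\{p,b\}\ge\min\{y,z\}-M.
\]
In the play with delay $3M$ we have $b\ge a+2M$, so~\eqref{eq:s2} gives
\[
 t\ge t'\ge\min\{x,\,a+M\}.
\]
The value of $a$ is the same in both plays. Hence $t\ge\min\{x,y,z\}$.

Conversely, suppose that $t\ge\min\{x,y,z\}$. Controller plays $a=\min\{y,z\}-M$, and after seeing $c$ he plays
\[
 t'=\min\{t,c\},\qquad p=y-M,\qquad b_j=\max\{z_j,c\}-M.
\]
These values satisfy the standard arcs and lie in $[-3R,5R]$, and $b=\max\{z,c\}-M$. By Lemma~\ref{lem:extreme} there are two cases.

\emph{Case 1: the delay is $0$.} Then $t'=a$ and $b=z-M$. Constraint~\eqref{eq:s1} holds with equality. Constraint~\eqref{eq:s2} holds because $b-M=z-2M\le a$.

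\emph{Case 2: the delay is $3M$.} Then $t'=t$ and $b=\min\{y,z\}+M$. Constraint~\eqref{eq:s1} holds because $p=y-M\le t$. Constraint~\eqref{eq:s2} is the assumption $t\ge\min\{x,y,z\}$.
\end{proof}

\begin{lemma}[Fusing]\label{lem:fuse}
Let $d\ge1$, and let $\beta$ be an integer with $0\le\beta\le M$. The two hyperarcs
\begin{equation}\label{eq:pair}
 t\ge\min\{p,\;b_1,\dots,b_d\},\qquad
 t\ge\min\{q,\;b_1-\beta,\dots,b_d-\beta\}
\end{equation}
are simulated by a block of size $O(d)$ whose only proper hyperarc has $d+1$ heads and zero weights.
\end{lemma}
\begin{proof}
The new variables are $a_1,c_1,a_2,c_2,t',h$, where $c_1$ and $c_2$ have width $2M$. The standard arcs are
\[
 a_1\ge p,\qquad q\le a_2\le t+M,
\]
\[
 t'\le c_1+\beta,\qquad t'\le c_2-M,\qquad h\ge c_1-2M,\qquad h\ge c_2+\beta-2M,
\]
and the hyperarc is $t'\ge\min\{h,b_1,\dots,b_d\}$. Put $b=\min_j b_j$, and let $(\delta_1,\delta_2)$ denote the two delays.

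Suppose that Controller wins the block, and let $a_1$ be his first move. In the play with delays $(2M,0)$,
\[
 t\ge a_2-M=c_2-M\ge t'\ge\min\{h,b\}\ge\min\{a_1,b\}.
\]
In the play with delays $(0,2M)$, where $a_2$ may have another value,
\[
 a_1+\beta=c_1+\beta\ge t'\ge\min\{h,b\}\ge\min\{a_2+\beta,\,b\}\ge\min\{q+\beta,\,b\}.
\]
We have therefore shown
\begin{equation}\label{eq:key}
 t\ge\min\{a_1,b\},\qquad a_1\ge p,\qquad a_1\ge\min\{q,\,b-\beta\}.
\end{equation}
Substituting the two lower bounds on $a_1$ into the first inequality, and using $\beta\ge0$, gives both hyperarcs of~\eqref{eq:pair}.

Conversely, suppose that~\eqref{eq:pair} holds. Controller plays
\[
 a_1=\max\bigl\{p,\;\min\{q,\,b-\beta\}\bigr\}.
\]
Then $a_1\in[-R,R]$, so $a_1$ differs from $t$ and from $q$ by at most $M$. Moreover~\eqref{eq:key} holds, because
\[
 \min\{a_1,b\}=\max\bigl\{\min\{p,b\},\;\min\{q,\,b-\beta\}\bigr\}\le t.
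\]
By Lemma~\ref{lem:extreme} we may assume $\delta_1,\delta_2\in\{0,2M\}$. Controller plays $a_2=q$ if $\delta_1=0$, and $a_2=t+M$ if $\delta_1=2M$. He then makes $t'$ as large, and $h$ as small, as the listed arcs allow. All standard arcs are satisfied, and all new values lie in $[-5R,7R]$. The four plays end as follows.
\[
\begin{array}{c|l|l}
 (\delta_1,\delta_2) & t' & h\\ \hline
 (0,0)   & q-M                          & \max\{a_1-2M,\;q+\beta-2M\}\\
 (0,2M)  & \min\{a_1+\beta,\;q+M\}      & q+\beta\\
 (2M,0)  & t                            & \max\{a_1,\;t+\beta-M\}\\
 (2M,2M) & \min\{a_1+\beta+2M,\;t+2M\}  & t+\beta+M
\end{array}
\]
In the first row $t'\ge h$, since $a_1\le q+M$ and $\beta\le M$. In the second row $\min\{h,b\}$ is at most $a_1+\beta$ by~\eqref{eq:key}, and at most $q+M$ since $\beta\le M$. In the third row $h\le\max\{a_1,t\}$, so $\min\{h,b\}\le t$ by~\eqref{eq:key}. In the last row $t'\ge h$, since $t\le a_1+M$ and $\beta\le M$. Thus $t'\ge\min\{h,b\}$ in every play.
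\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We first normalize $\A$. For a hyperarc $t\ge\min_{1\le i\le d}\{h_i-w_i\}$, add free variables $g_i$ with $g_i\ge h_i-w_i$ and require $t\ge\min\{g_1,\dots,g_d\}$. If $d>2$, add free variables $s_2,\dots,s_{d-1}$ and replace this requirement by
\[
 t\ge\min\{g_1,s_2\},\quad s_2\ge\min\{g_2,s_3\},\quad\dots,\quad s_{d-1}\ge\min\{g_{d-1},g_d\}.
\]
Confine the new variables to $[-2R,2R]$. The new constraints imply the original hyperarc. Conversely, if it holds, they are met by $g_i=h_i-w_i$ and $s_i=\min\{g_i,\dots,g_d\}$. We are left with fewer than $m$ proper hyperarcs, each with two heads and zero weights.

Take two such hyperarcs, over variables confined to $[-S,S]$. Lemma~\ref{lem:merge} replaces them by one hyperarc with four heads. Lemma~\ref{lem:split} with $d=2$ replaces that by a pair of the form~\eqref{eq:pair}, in which $\beta$ is the number $M$ of Lemma~\ref{lem:split}. This $\beta$ is admissible in Lemma~\ref{lem:fuse}, which is applied with a range seven times larger and gives one hyperarc with three heads. Lemmas~\ref{lem:split} and~\ref{lem:fuse} with $d=1$ then give one hyperarc with two heads and zero weights. These five steps add a block of constant size. Its constants are at most $7^5S$, and the variables of the resulting hyperarc are confined to $[-7^5S,7^5S]$.

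Apply this operation along a balanced binary tree whose leaves are the normalized hyperarcs. There are fewer than $m$ applications, and the height of the tree is at most $\log_2(2m)$. Since $7^5<2^{15}$, all constants are at most $2R\,(2m)^{15}$.
\end{proof}

\subsection{From quantified Boolean formulas to delay games}

\begin{lemma}\label{lem:qbf}
Let $\Phi=Q_1x_1\cdots Q_nx_n\,\varphi$, where $\varphi$ is a 3-CNF formula with $m$ clauses. One can construct in polynomial time a delay game of size $O(n+m)$, with constants at most $n+1$ and all variables confined, that Controller wins if and only if $\Phi$ is true.
\end{lemma}
\begin{proof}
Let $y_0$ be the origin. For $i=1,\dots,n$ add the variables
\[
 a_{x_i},\quad c_{x_i},\quad a_{\bar x_i},\quad c_{\bar x_i},\quad y_i,
\]
where $c_{x_i}$ and $c_{\bar x_i}$ have width $1$. Confine all of them to $[-n-1,n+1]$. The other constraints are:
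\begin{itemize}
\item $a_\ell\ge y_0$ and $y_i\le c_\ell$, for both literals $\ell$ of $x_i$;
\item $y_{i-1}\ge a_{x_i}$ and $y_{i-1}\ge a_{\bar x_i}$, if $Q_i=\forall$;
\item $y_{i-1}\ge\min\{a_{x_i},a_{\bar x_i}\}$, if $Q_i=\exists$;
\item $y_n\ge\min\{c_\ell\mid \ell\in\kappa\}$, for every clause $\kappa$.
\end{itemize}

Suppose that $\Phi$ is true. Controller builds a truth assignment during the play, following a winning strategy for the existential quantifiers. He always sets $y_i=\min\{c_{x_i},c_{\bar x_i}\}$. If $Q_i=\forall$, he plays $a_{x_i}=a_{\bar x_i}=y_{i-1}$, and regards as true one literal $\ell$ of $x_i$ with $c_\ell=y_i$. If $Q_i=\exists$, his strategy selects a true literal $\ell$, and he plays $a_\ell=y_{i-1}$ and $a_{\bar\ell}=y_{i-1}+1$. Then $c_\ell\le c_{\bar\ell}$, so again $c_\ell=y_i$. In both cases $y_{i-1}\le y_i\le y_{i-1}+1$. It follows that all values lie in $[0,n+1]$ and that $c_\ell\le y_n$ for every true literal $\ell$. Every clause contains a true literal, so Controller wins.

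Suppose that $\Phi$ is false. Nature builds a truth assignment, following a winning strategy for the universal quantifiers. If $Q_i=\exists$, she regards $x_i$ as true exactly when Controller plays $a_{x_i}=0$. She gives delay $0$ to the true literal of $x_i$ and delay $1$ to the false one. Assume that the resulting play satisfies all constraints. If $y_{i-1}\le0$, the first three items force $a_\ell=0$ for the true literal $\ell$ of $x_i$, and hence $y_i\le c_\ell=0$. By induction $y_n\le0$. Every false literal $\ell$ has $c_\ell=a_\ell+1\ge1$. Some clause contains only false literals, and its constraint is violated, a contradiction.
\end{proof}

\subsection{From delay games to networks}

\begin{lemma}\label{lem:network}
Let $\Gamma$ be a delay game with variables $v_0,\dots,v_N$, all confined, and constants at most $R$. Suppose that its only proper hyperarc is $t\ge\min\{h_1,h_2\}$. For each form in Theorem~\ref{thm:main}, one can construct in polynomial time an STNU with one further constraint of that form, which is dynamically controllable if and only if Controller wins $\Gamma$. It has at most $N+4$ timepoints, and its numbers have absolute value $O(NR)$.
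\end{lemma}
\begin{proof}
We first put the hyperarc into the required form. For (a) and (b), replace it by a block of three free variables $e,f,g$ with
\[
 e\ge h_1,\qquad f\ge h_2,\qquad g\le t,\qquad g=\min\{e,f\}.
\]
These constraints imply the hyperarc, and if the hyperarc holds they are met with $e=h_1$ and $f=h_2$. For (c), use two free variables $e,f$ with
\[
 h_1-R\le e\le t+R,\qquad h_2-R\le f\le t+R,\qquad |e-f|\ge2R.
\]
Here $e+2R\le f$ implies $h_1\le t$, and $f+2R\le e$ implies $h_2\le t$. Conversely, if $h_1\le t$ then $(e,f)=(t-R,t+R)$ meets the constraints, and the case $h_2\le t$ is symmetric. Confine the new variables to $[-2R,2R]$ and number them from $N+1$. The game is played as before and has the same winner.

Next we place the variables on the time axis. Let $\varepsilon=-1$ for form (b), and $\varepsilon=1$ otherwise. Put $D=6R$ and $o_i=D\cdot\min\{i,N+1\}$. Create a timepoint $V_i$ for every variable $v_i$, and rewrite all constraints by means of
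\begin{equation}\label{eq:subst}
 V_i=V_0+o_i+\varepsilon v_i.
\end{equation}
Standard arcs remain standard arcs. The variables added above have the same offset $o_i$, so their constraint takes the required form. A contingent variable $v_i$ with delay $\delta$ gives $V_i-V_{i-1}=D+\varepsilon\delta$. Accordingly we add the link $(V_{i-1},D,D+L_i,V_i)$ if $\varepsilon=1$, and the link $(V_{i-1},D-L_i,D,V_i)$ if $\varepsilon=-1$. Situations now correspond bijectively to sequences of delays. In a feasible scheduling, $V_i-V_0$ lies in $[o_i-2R,\,o_i+2R]$. Hence $V_j$ strictly precedes $V_i$ whenever $o_j<o_i$.

Suppose that Controller has a winning strategy. Set $V_0=0$, and in every situation schedule the timepoints by~\eqref{eq:subst} according to the corresponding play. This strategy is viable. The time of an executable $V_i$ depends only on the links that end at some $V_j$ with $j<i$, and all of these end strictly before $V_i$. So the strategy is dynamic.

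Conversely, let $\sigma$ be viable and dynamic. We claim that if $\omega$ and $\omega'$ agree on the links that end among $V_0,\dots,V_i$, then $\sigma_\omega$ and $\sigma_{\omega'}$ agree on $V_0,\dots,V_i$. We use induction on $i$; the step for a contingent $V_i$ is immediate. Let $V_i$ be executable, possibly with $i=0$, and assume by symmetry that $\tau=\sigma_\omega(V_i)\le\sigma_{\omega'}(V_i)$. A link ending at $V_j$ with $j<i$ has the same duration and the same end in both schedulings, and ends before $\tau$. A link ending at $V_j$ with $j>i$ ends after $V_i$, and thus after $\tau$, in both. The two histories at time $\tau$ are therefore equal, and $\sigma_{\omega'}(V_i)=\tau$.

By the claim, the value that $\sigma$ and~\eqref{eq:subst} give to a free variable depends only on the earlier delays. This defines a strategy for Controller, and it wins because $\sigma$ is viable.
\end{proof}

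\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi$ be a quantified Boolean formula with a 3-CNF matrix. We may assume that it has an existential variable, so that the game of Lemma~\ref{lem:qbf} has a proper hyperarc. Apply Theorem~\ref{thm:one} to all proper hyperarcs of that game, and then apply Lemma~\ref{lem:network}. The resulting network is dynamically controllable exactly when $\Phi$ is true. Its numbers, including $K$ in form (c), are bounded by a polynomial in the size of $\Phi$. It remains to make the links and the weights small.

Consider a link $(V_{i-1},l,l+L,V_i)$. By construction $l\ge5R\ge2L$. Replace it by the chain
\[
 P_0=V_{i-1},\qquad (P_{j-1},1,2,C_j),\quad P_j=C_j+1\quad(1\le j\le L),\qquad V_i=P_L+(l-2L),
\]
where the $C_j$ are contingent, and the $P_j$ and $V_i$ are executable. If the new links have durations $d_1,\dots,d_L$, then $V_i-V_{i-1}=l+\sum_j(d_j-1)$. This ranges over $[l,l+L]$, as before.

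Next consider a standard arc $U'-U\le w$ with $|w|>1$. For a timepoint $Z$, let $Z^{(0)}=Z$, and create executable copies $Z^{(j)}=Z^{(j-1)}+1$ as needed. Replace the arc by $U'\le U^{(w)}$ if $w>1$, and by $(U')^{(-w)}\le U$ if $w<-1$. The final network has polynomial size, weights in $\{-1,0,1\}$, and links with bounds $[1,2]$ that take place one after another.

The last three paragraphs of the proof of Lemma~\ref{lem:network} carry over. In one direction, Controller reads each delay from the total duration of its chain. Every executable timepoint, old or new, is then a function of the durations of a fixed set of links, all of which end at least one time unit before it. So the strategy is viable and dynamic. In the other direction, consider only the situations in which all links of a chain have the same duration. They correspond bijectively to the sequences of delays. The end $V_i$ of a chain is determined by $V_{i-1}$ and the delay. If $v_i$ is free or is the origin, all links of earlier chains end before $V_i$, and all links of later chains end after it. The same induction therefore gives a winning strategy for Controller.
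\end{proof}

\begin{remark}
The strategies constructed above react one time unit or more after each observation they use. In the converse direction, no link ends exactly at the time $\tau$ under consideration. Hence Theorem~\ref{thm:main} also holds when instantaneous reactions are allowed, and when a reaction time of at most one unit is imposed.
\end{remark}

\subsection{The dependence on the number of links}

\begin{corollary}\label{cor:eth}
Assume ETH, and fix one of the forms in Theorem~\ref{thm:main}. No algorithm decides dynamic controllability of an STNU with one further constraint of that form in time $2^{o(n)}\,W^{O(1)}$, where $n$ is the number of timepoints and $W\ge2$ bounds the absolute values of all numbers in the network.
\end{corollary}
\begin{proof}
Start from a 3-CNF formula with $s$ variables and clauses in total, and quantify all variables existentially. Lemma~\ref{lem:qbf}, Theorem~\ref{thm:one} and Lemma~\ref{lem:network} give an equivalent network with $n=O(s)$ and $W=s^{O(1)}$. The assumed algorithm would decide 3-SAT in time $2^{o(s)}$.
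\end{proof}

For delay games this exponential behavior is attained by the algorithm of~\cite{CPR}, and only the delays that precede a hyperarc contribute to it.

\begin{proposition}\label{prop:upper}
Let $\Gamma$ be a delay game with confined variables and constants at most $R$. Let $k$ be the number of contingent variables up to and including the last variable that occurs in a proper hyperarc. The winner of $\Gamma$ can be decided in time $4^kR\cdot|\Gamma|^{O(1)}$. Under ETH it cannot be decided in time $2^{o(k)}(R\,|\Gamma|)^{O(1)}$, even if there is only one proper hyperarc and it has two heads.
\end{proposition}
\begin{proof}
Eliminate, from last to first, the variables that come after all variables of proper hyperarcs. For a free variable, compare each of its lower bounds with each of its upper bounds. For a contingent variable $v_i$, write each of its arcs twice, with $v_{i-1}$ and with $v_{i-1}+L_i$ in place of $v_i$. Both steps preserve the winner. They produce standard arcs, of which we keep the tightest for each ordered pair, and inequalities between constants, which we check directly. The remaining variables are still confined to $[-R,R]$. So an arc of weight above $2R$ can be dropped, and an arc of weight below $-2R$ shows that Controller loses.

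Now unfold the game. Create one copy of each variable for each sequence of extreme delays up to that variable. Tie each copy of a contingent variable to its predecessor by the appropriate equality, and impose all constraints along each of the $2^k$ complete sequences. By Lemma~\ref{lem:extreme}, this multi-head HyTN is consistent exactly when Controller wins. It has size $2^k|\Gamma|^{O(1)}$ and weights in $[-2R,2R]$, so Theorem~\ref{thm:cpr} gives the upper bound. The lower bound follows from the games in the proof of Corollary~\ref{cor:eth}, for which $k=O(s)$.
\end{proof}

\section{Related Work}\label{sect:related}

Controllability of temporal networks was introduced by Vidal and Fargier~\cite{VF99}. Morris, Muscettola and Vidal~\cite{MMV01} gave a propagation algorithm for dynamic controllability of STNUs, and Morris~\cite{Morris14} obtained a cubic one. Combi et al.~\cite{CGMP14} translate workflows into STNUs. They treat the AND join by a relaxation together with an early execution policy, and the inexactness of that translation is one of the motivations of~\cite{CPR}. Theorem~\ref{thm:main}(b) shows that, when arbitrary distance constraints are allowed, no polynomial-time translation into STNUs can preserve dynamic controllability in the presence of even one exact join, unless $\mathrm P=\mathrm{PSPACE}$.

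Cimatti et al.~\cite{CHMPR16} decide dynamic controllability of disjunctive networks through timed game automata. The closest earlier lower bound is due to Bhargava and Williams~\cite{BW19}, who prove that the problem is PSPACE-complete for such networks. Their reduction uses disjunctive constraints for every variable and every clause of a quantified Boolean formula, and its contingent durations range over two-point sets. Theorem~\ref{thm:main} needs one disjunctive constraint and ordinary interval durations. We have proved hardness only; for membership in PSPACE we refer to their paper.

Comin and Rizzi~\cite{CR16} studied the other extension proposed in~\cite{CPR}, namely HyTNs with conditional constraints. In that setting the problem is already PSPACE-complete without hyperarcs~\cite{CaR16}. With contingent links, by contrast, the first hyperarc is what causes the hardness. Mean Payoff Games have recently been shown to be solvable in strongly polynomial time; see Comin~\cite{Comin26}, who refines an algorithm due to OpenAI. By the reduction of~\cite{CPR}, consistency is therefore polynomial for any number of hyperarcs of one kind. Our lower bound shows that this progress does not extend to dynamic controllability unless $\mathrm P=\mathrm{PSPACE}$.

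The closure properties in Lemma~\ref{lem:extreme} are those of tropical convexity~\cite{DS04}. It is known from quantified constraint satisfaction that closure under a semilattice operation need not prevent PSPACE-hardness~\cite{BBCJK09}, and Lemma~\ref{lem:qbf} is a simple encoding in that spirit. The result nearest in form to Theorem~\ref{thm:one} is due to Eriksson et al.~\cite{ELOOPR26}. They repeatedly use additional quantifiers to reduce the number of disjuncts in a Boolean formula, and prove PSPACE-hardness for a disjunction of four tractable formulas. Each of their disjuncts is a conjunction of arbitrarily many constraints. Each of the two disjuncts here is a single inequality between two timepoints.

\section{Conclusions and Future Work}\label{sect:conclusions}

Hyperarcs of one kind and contingent links are each tractable additions to STNs, but their combination is PSPACE-hard as soon as one proper hyperarc is present. The reason is that a hyperarc has to be satisfied in every situation, and the contingent links before it can make it test a different condition in each. Bounding the number of hyperarcs, their size and the weights therefore gives no polynomial-time class, unless $\mathrm P=\mathrm{PSPACE}$.

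Our instances rely on two further features. Many contingent links precede the hyperarc, which Proposition~\ref{prop:upper} shows to be necessary for delay games with small constants. They also contain distance constraints between events that are far apart in the plan. It remains to determine which restrictions on such constraints, for example that they respect the block structure of a workflow, make exact joins tractable under uncertainty.

\end{document}
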